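# A Greedy Step Suffices: A Short Proof of Convergence for Formal Concept Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Boley, Gärtner, and Grosskreutz that their Metropolis-Hastings algorithm samples the formal concepts of a finite context, in the limit, according to any strictly positive target distribution. The proof rests on one observation: adding a most frequent missing attribute to a concept can be undone by adding a single object. It needs no covering relation, no irreducibility or aperiodicity, and no convergence theorem for Markov chains. We also verify that an iteration takes linear time in the unit-cost model, and we obtain an explicit, though not polynomial, bound on the number of iterations.

## 1 Introduction

We revisit the concept sampling algorithm of Boley, Gärtner, and Grosskreutz [1]. It walks on the formal concepts, i.e., the closed itemsets, of a binary database $\mathcal D$. Each iteration proposes a new concept by adding a random attribute or a random object, and the Metropolis-Hastings rule decides whether to move there. The main result about this algorithm [1, Theorem 3] is that $s$ iterations take time $\mathcal O(s|\mathcal D|)$ and that, for every strictly positive target distribution, the output distribution tends to the target as $s\to\infty$.

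The obstacle is that many proposals cannot be reversed in one step, and these are always rejected. A proof has to show that enough moves survive. We show that one greedily chosen move per concept is enough.

**1.1 Outline and Contributions** After fixing notation (Section 2), we give the following results for the unchanged algorithm and arbitrary finite contexts.

- Every concept other than the top one has a reversible upward proposal, given by a most frequent missing attribute (in Section 3.1).
- These moves lead to the top concept, which has a self-loop. Hence a power of the transition matrix has a positive column, and convergence to any strictly positive target follows by subtracting a constant from that column (in Section 3.2).
- The same moves give an explicit bound on the number of iterations (in Section 3.3).

**1.2 Motivation** The proof in [1], which is the only earlier one we know, establishes that any two concepts are reachable from one another. It reduces arbitrary pairs to comparable pairs by taking meets, reduces comparable pairs to direct successors, and treats direct successors by means of the two closure operators of the context. Convergence then comes from the limit theorem for ergodic chains. Aperiodicity of the Metropolis process and the running time are left to the reader.

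Our proof replaces the three order-theoretic steps by one choice of a maximum, and the limit theorem by one inequality. It invokes no external result.

**1.3 Related Work and Challenges** The algorithm, the theorem, and the use of generating elements are from [1]. The acceptance rule and its balance identity are due to Hastings [6].

Our greedy choice is a special case of Bordat's rule [2], which finds the direct successors of a concept from the inclusion-maximal intersections of its extent with the attribute extents (see also Lindig [7]). The move we select is therefore one of those shown to be reversible in [1], although we never need to know that it leads to a direct successor.

The contraction obtained from a positive column is the classical argument of Markov and Doeblin [3]; see [8, Chapter 2] for a textbook account. Forré [4] gives a recent route to convergence on general state spaces that also avoids irreducibility and aperiodicity. We claim no novelty for these ingredients. The contribution is the shorter proof that results from combining them.

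## 2 Background

This section collects the notation we need. For more on formal concept analysis see [5].

**2.1 Formal concept analysis** A *context* $(A,O,\mathcal D)$ consists of finite non-empty sets $A$ of attributes and $O$ of objects together with a relation $\mathcal D\subseteq A\times O$. Object $o$ *has* attribute $a$ if $(a,o)\in\mathcal D$. For $X\subseteq A$ let $O[X]$ be the set of objects having all attributes in $X$. For $Y\subseteq O$ let $A[Y]$ be the set of attributes shared by all objects in $Y$. We omit the braces of singletons.

A *concept* is a pair $C=\langle I,E\rangle$ with $O[I]=E$ and $A[E]=I$. Its *intent* $I$ and its *extent* $E$ determine each other. Both maps reverse inclusion, and $X\subseteq A[O[X]]$ and $Y\subseteq O[A[Y]]$ always hold. Hence $O[A[O[X]]]=O[X]$, so every $O[X]$ is an extent. Symmetrically, every $A[Y]$ is an intent.

Let $\mathcal C$ be the set of concepts. We write $\langle I,E\rangle\preceq\langle I',E'\rangle$ if $I\subseteq I'$, or equivalently $E\supseteq E'$. The least concept is $\bot=\langle A[O],O\rangle$ and the greatest is $\top=\langle A,O[A]\rangle$.

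**2.2 Markov chain Monte Carlo methods** We regard distributions on $\mathcal C$ as row vectors, and we write $u(S)$ for the uniform distribution on a set $S$. The *total variation distance* is $\|\mu,\nu\|_{\mathrm{tv}}=\frac12\|\mu-\nu\|_1$.

Running times refer to the usual model in which an arithmetic operation, a uniform draw, and an oracle call have unit cost. The relation $\mathcal D$ is given as a list of pairs. In time bounds, $|\mathcal D|$ is read as $1$ if $\mathcal D$ is empty.

## 3 Sampling Concepts

We first describe the proposals and single out one reversible proposal per concept. We then state the algorithm and prove the theorem.

**3.1 Generating Elements** For a concept $C=\langle I,E\rangle$, an attribute $a$, and an object $o$, let

- $C{\uparrow}a$ be the concept with extent $O[I\cup\{a\}]=E\cap O[a]$, and
- $C{\downarrow}o$ be the concept with intent $A[E\cup\{o\}]=I\cap A[o]$.

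Thus $C{\downarrow}o\preceq C\preceq C{\uparrow}a$. The sets of *generating elements* are

$$G_\uparrow(C,C')=\{a\in A: C{\uparrow}a=C'\},\qquad G_\downarrow(C,C')=\{o\in O: C{\downarrow}o=C'\}.$$

In [1] they are denoted $G_\phi$ and $G_\psi$. The following lemma is the only combinatorial fact needed for convergence.

**Lemma 1 (Greedy step).** *For every concept $C\neq\top$ there are $a\in A$ and $o\in O$ such that $C'=C{\uparrow}a$ satisfies $C\prec C'$ and $C'{\downarrow}o=C$.*

*Proof.* Let $C=\langle I,E\rangle$, and choose $a\in A\setminus I$ such that $E'=E\cap O[a]$ has maximum size. Since $a\notin A[E]$, there is an $o\in E\setminus E'$. In particular, $C\prec C'$. The $|E'|+1$ objects in $E'\cup\{o\}\subseteq E$ share all attributes of $I$. By the choice of $a$, they are too many to share any other attribute. So $A[E'\cup\{o\}]=I$, which means $C'{\downarrow}o=C$. $\square$

An arbitrary missing attribute would not do. Suppose $o_1$ has only $a_1$, $o_2$ has only $a_2$, and $o_3$ has all of $a_1,a_2,a_3$. The rare attribute $a_3$ leads from $\bot$ to $\top$, and no single object leads back. The most frequent attribute $a_1$ leads to $\langle\{a_1\},\{o_1,o_3\}\rangle$, from which $o_2$ returns to $\bot$.

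The next lemma is used only for the running time.

**Lemma 2.** *After $\mathcal O(|A|+|O|+|\mathcal D|)$ preprocessing, each of $C{\uparrow}a$ and $C{\downarrow}o$ can be computed in time $\mathcal O(|\mathcal D|)$. So can $|G_\uparrow(C,C')|$ and $|G_\downarrow(C',C)|$ for $C\preceq C'$.*

*Proof.* To find $O[X]$, count in one pass over $\mathcal D$ how many attributes of $X$ each object has, and compare with $|X|$. The set $A[Y]$ is found in the same way. This gives both proposals.

For $C=\langle I,E\rangle\preceq C'=\langle I',E'\rangle$, the equation $E\cap O[a]=E'$ says that all objects of $E'$ have $a$ and no object of $E\setminus E'$ does. By this and the symmetric statement,

$$G_\uparrow(C,C')=\{a\in I': O[a]\cap(E\setminus E')=\emptyset\},\qquad G_\downarrow(C',C)=\{o\in E: A[o]\cap(I'\setminus I)=\emptyset\}.$$

One further pass over $\mathcal D$ determines both sets.

Each pass uses arrays indexed by attributes and objects. The attributes that occur in no pair of $\mathcal D$ are indistinguishable, so we store them as one entry with a multiplicity, and we do the same for objects. All arrays then have length at most $|\mathcal D|+1$. $\square$

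**3.2 Metropolis-Hastings Algorithm** Algorithm 1 is the algorithm of [1] in the present notation.

---

**Algorithm 1** Metropolis-Hastings Concept Sampling [1]

Input: context $(A,O,\mathcal D)$, number of iterations $s\ge1$, oracle for $f:\mathcal C\to\mathbb R_{>0}$

Output: a concept $C$

1. **draw** $C\sim u(\{\bot,\top\})$
2. **repeat** lines 3–6 exactly $s$ times
3. &emsp;**draw** $d\sim u(\{\text{up},\text{down}\})$
4. &emsp;**if** $d=\text{up}$: draw $a\sim u(A)$, set $C'\leftarrow C{\uparrow}a$ and $\alpha\leftarrow\dfrac{|G_\downarrow(C',C)|\,|A|}{|G_\uparrow(C,C')|\,|O|}$
5. &emsp;**else**: draw $o\sim u(O)$, set $C'\leftarrow C{\downarrow}o$ and $\alpha\leftarrow\dfrac{|G_\uparrow(C',C)|\,|O|}{|G_\downarrow(C,C')|\,|A|}$
6. &emsp;**draw** $x\sim u([0,1])$; **if** $x<\alpha f(C')/f(C)$ **then** $C\leftarrow C'$
7. **return** $C$

---

Let $q(C,C')$ be the probability that an iteration starting in $C$ proposes $C'$. Let $p(C,C')$ be the probability that it ends in $C'$, and let $P$ be the matrix with these entries. For $C\prec C'$ we have

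$$q(C,C')=\frac{|G_\uparrow(C,C')|}{2|A|},\qquad q(C',C)=\frac{|G_\downarrow(C',C)|}{2|O|},$$

and $q$ vanishes on incomparable pairs. So $\alpha=q(C',C)/q(C,C')$ whenever a concept $C'\neq C$ is proposed, and line 6 amounts to

$$f(C)\,p(C,C')=\min\{f(C)\,q(C,C'),\ f(C')\,q(C',C)\}\qquad\text{for all } C\neq C'. \tag{3.1}$$

**Theorem 3 (Boley, Gärtner, and Grosskreutz).** *Let $(A,O,\mathcal D)$ be a context, $f:\mathcal C\to\mathbb R$ strictly positive, and $\pi=f/\sum_{C\in\mathcal C}f(C)$. The distribution $p_f^s$ of the output of Algorithm 1 satisfies*

$$\lim_{s\to\infty}\|p_f^s,\pi\|_{\mathrm{tv}}=0 .$$

*The running time is $\mathcal O(s|\mathcal D|)$, apart from $\mathcal O(|A|+|O|)$ for reading the input and writing the output.*

The additional term is absorbed if every attribute and every object occurs in $\mathcal D$.

*Proof.* The running time follows from Lemma 2. The right side of (3.1) is symmetric in $C$ and $C'$. Thus $\pi(C)p(C,C')=\pi(C')p(C',C)$, and summing over $C$ gives $\pi P=\pi$.

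By Lemma 1 and (3.1), every $C\ne\top$ moves with positive probability to some $C'\succ C$. Each such move gains an attribute and loses an object, so at most $n=\min\{|A|,|O|\}$ of them lead to $\top$. There, every upward draw leaves the state unchanged. Hence

$$\delta=\min_{C\in\mathcal C}P^n(C,\top)>0 .$$

Let $R$ result from $P^n$ by subtracting $\delta$ from every entry of column $\top$. Then $R$ is non-negative with row sums $1-\delta$. The entries of $v_s=p_f^s-\pi$ sum to zero, so $v_sR=v_sP^n=v_{s+n}$. The triangle inequality gives $\|v_{s+n}\|_1\le(1-\delta)\|v_s\|_1$. Since $\|v_s\|_1\le2$ for all $s\geq 0$,

$$\|p_f^s,\pi\|_{\mathrm{tv}}\le(1-\delta)^{\lfloor s/n\rfloor}, \tag{3.2}$$

which tends to zero. $\square$

**3.3 Number of Iterations** The proof works for any initial distribution, and its constant is easy to bound. Let $m=\max\{|A|,|O|\}$ and $\rho=\min f/\max f$.

**Proposition 4.** *In the setting of Theorem 3, let $\epsilon\in(0,1)$. Then $\|p_f^s,\pi\|_{\mathrm{tv}}\le\epsilon$ for all*

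$$s\ge n\left\lceil (2m/\rho)^n\ln(1/\epsilon)\right\rceil .$$

*Proof.* A greedy step and its reverse are each proposed with probability at least $1/(2m)$. By (3.1), the step is taken with probability at least $\rho/(2m)$. Also, $p(\top,\top)\ge1/2\ge\rho/(2m)$. Hence $\delta\ge(\rho/(2m))^n$, and the claim follows from (3.2) and $1-\delta\le e^{-\delta}$. $\square$

## 4 Discussion

We proved the correctness of Metropolis-Hastings concept sampling from one reversible move per concept. Some statement of this kind is unavoidable: by (3.1), a concept without a reversible proposal to another concept is never entered or left. Lemma 1 supplies such moves and orients them all towards $\top$, which is why no further information about the concept lattice is needed.

The bound of Proposition 4 is not polynomial, and it does not justify the heuristic step number used in the experiments of [1]. No polynomial bound can hold for all contexts, because the bottleneck construction in [1, Section 3.3] forces a number of iterations exponential in the number of attributes even for the uniform target. It would be interesting to identify natural classes of contexts for which polynomially many iterations suffice.

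## References

[1] Mario Boley, Thomas Gärtner, and Henrik Grosskreutz. Formal concept sampling for counting and threshold-free local pattern mining. In *SDM*, pages 177–188. SIAM, 2010.

[2] Jean-Paul Bordat. Calcul pratique du treillis de Galois d'une correspondance. *Mathématiques et Sciences Humaines*, 96:31–47, 1986.

[3] Wolfgang Doeblin. Exposé de la théorie des chaînes simples constantes de Markov à un nombre fini d'états. *Revue Mathématique de l'Union Interbalkanique*, 2:77–105, 1938.

[4] Patrick Forré. A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353, 2026.

[5] Bernhard Ganter and Rudolf Wille. *Formal Concept Analysis: Mathematical Foundations*. Springer, 1999.

[6] W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, 57(1):97–109, 1970.

[7] Christian Lindig. Fast concept analysis. In *Working with Conceptual Structures: Contributions to ICCS 2000*. Shaker, 2000.

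[8] Daniel W. Stroock. *An Introduction to Markov Processes*. Springer, 2005.
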